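\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\yy}{{\mathcal Y}}
\newcommand{\mm}{{\mathcal M}}
\newcommand{\BG}{{\mathcal{BG}}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\law}{{\mathcal L}}
\newcommand{\p}{{\mathbf p}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A short proof of the Markov--Krein identity of arbitrary order\\
for Dirichlet and beta-gamma processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
This paper gives a short proof of a theorem of James. The theorem identifies the Cauchy--Stieltjes transform of any order $q>0$ of a linear functional of a Dirichlet process with the Laplace functional of a beta-gamma process, and evaluates both as a sum over partitions. The original proof goes through the posterior distributions of these processes. We show that the sum over partitions is a Taylor coefficient of the ordinary Markov--Krein identity when the test function is shifted by a constant. The theorem then follows by writing a gamma variable as the product of a beta and a gamma variable. The proof is self-contained. It applies to any base probability measure, and to any complex test function with a finite logarithmic moment for which the Laplace functional converges absolutely.

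\smallskip
{\small\emph{AMS subject classifications.} Primary 60G57; secondary 62G05.\\
\emph{Keywords and phrases.} Beta-gamma process, Dirichlet process, exponential formula, Markov--Krein identity.}
\end{quote}

\section{Introduction}

Fix $\theta>0$ and a probability measure $H$, possibly with atoms, on a Polish space $\yy$. Write $\mm$ for the finite measures on $\yy$, and $\nu(f)$ for $\int f\,d\nu$. A Dirichlet process $P$ with shape $\theta H$ [Ferguson (1973)] gives the cells of each measurable partition $A_1,\ldots,A_k$ masses which have the Dirichlet distribution with parameters $\theta H(A_1),\ldots,\theta H(A_k)$. A gamma process $\mu$ with shape $\theta H$ gives them independent gamma masses with these shapes and unit scale. A zero parameter means zero mass. The law of $\mu$ is written ${\mathcal G}(d\mu|\theta H)$, and $T=\mu(\yy)$.

We consider measurable functions $f:\yy\to\mathbb C$ satisfying the condition of Feigin and Tweedie (1989),
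\begin{equation}\label{log}
\int_\yy\log(1+|f(y)|)\,H(dy)<\infty .
\end{equation}
Call $f$ \emph{admissible} if, in addition, $\inf\re f>-1$. In that case put
\[
\psi(f)=\theta\int_\yy\log(1+f(y))\,H(dy).
\]
Logarithms and powers take their principal values. The usual choice is $f=zg$ with $g$ real and satisfying~\eqref{log}. This is admissible when $g\ge0$ and $\re z\ge0$, and for signed $g$ when $z$ is purely imaginary.

The Markov--Krein identity of Cifarelli and Regazzini (1990) states that, for admissible $f$,
\begin{equation}\label{MK}
E\big[(1+P(f))^{-\theta}\big]=e^{-\psi(f)} .
\end{equation}
Here the order of the transform is tied to the total mass $\theta$. Lijoi and Regazzini (2004) treated a general order $q$, obtaining a beta integral for $q<\theta$ and a contour integral for $q>\theta$. James (2003, Theorem 4.1; 2005, Theorem 2.1) showed that for every $q>0$ the transform is the Laplace functional of the \emph{beta-gamma} law
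\begin{equation}\label{BG}
\BG(d\mu|\theta H,\theta-q)=\frac{\Gamma(\theta)}{\Gamma(q)}\,T^{q-\theta}\,{\mathcal G}(d\mu|\theta H),
\end{equation}
and he expressed it by finitely many integrals over $(0,1)$, indexed by partitions.

James's proof is Bayesian. It applies the disintegration of Lo and Weng (1989) to a sample from $P$, identifies the marginal law of the sample with the urn distribution of Blackwell and MacQueen (1973) and Antoniak (1974), and finds the posterior law of a beta-gamma process. Two posterior transforms are then computed, matched and averaged over the sample. The 2005 version is shorter but follows the same plan, and we know of no other published proof of the full statement.

\subsection{Approach and outline}

Our proof uses no sample, disintegration or posterior law. It changes the order of the transform in two steps,
\[
\theta\ \longrightarrow\ \theta+n\ \longrightarrow\ q .
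\]
For the first, we replace $f$ by $f-t$ in~\eqref{MK} and compare coefficients of $t^n$. This one expansion produces the partitions and their weights, and takes the place of all the posterior analysis. For the second, we factor a gamma variable of shape $q$ into a beta variable and a gamma variable of shape $\theta+n$.

The individual devices have precedents. The proof of~\eqref{MK} recalled below is that of Vershik, Yor and Tsilevich (2001). James, Lijoi and Pr\"unster (2008, Section 3) note, for the two-parameter Poisson--Dirichlet process, that one differentiation raises the order from $\theta$ to $\theta+1$. The combinatorics of our expansion is the same as that linking~\eqref{MK} to the moments of $P(f)$ [see Diaconis and Kemperman (1996), Kerov (1998) and Pitman (2018)]. For finitely supported $H$, Proposition~\ref{raise} amounts to the Euler transformation and the generating function for the $R$-functions of Carlson (1977). Lowering the order of a Stieltjes transform by a beta integral is classical [see Koornwinder (2015, Section 8)]. Finally, James himself observed that the first statement of his theorem follows from the representation~\eqref{TP} below, which he derived from the posterior calculus. The contribution here is to show that these elementary devices suffice for the whole theorem.

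Section 2 verifies the standard facts we need and carries out the expansion. Section 3 proves the theorem for admissible $f$, and then treats the remaining values of the argument. Section 4 deduces James's distributional identities.

\section{Some identities for the gamma and Dirichlet process}

Let $T_a$ be a gamma variable with shape $a>0$ and unit scale, so that
\begin{equation}\label{gam}
E[e^{-wT_a}]=(1+w)^{-a},\qquad \re w>-1 .
\end{equation}
Let $U_{a,b}$ have the beta law
\[
\B(du|a,b)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}u^{a-1}(1-u)^{b-1}du,\qquad 0<u<1 .
\]
These variables are independent of each other and of $P$. We write $\law(Z)$ for the law of $Z$.

For positive $a_1,\ldots,a_k$ with sum $a$, the substitution $x_i=tw_i$ with $\sum_i w_i=1$ gives
\[
\prod_{i=1}^k x_i^{a_i-1}e^{-x_i}\,dx_i
=t^{a-1}e^{-t}\,dt\times\Big[\prod_{i=1}^k w_i^{a_i-1}\Big]dw_1\cdots dw_{k-1}.
\]
Thus a vector of independent gamma variables is distributed as $T_a$ times an independent Dirichlet vector. Applied to the partitions of $\yy$, and to the two shapes $q$ and $a-q$, this gives the familiar relations
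\begin{equation}\label{algebra}
\law(T_\theta P)={\mathcal G}(\cdot|\theta H),\qquad
\law(T_q)=\law(U_{q,a-q}T_a)\quad(0<q<a).
\end{equation}

Next we check the usual formula for the Laplace functional of the gamma process,
\begin{equation}\label{laplace}
E[e^{-\mu(f)}]=e^{-\psi(f)},\qquad f\text{ admissible}.
\end{equation}
For simple $f$ it is a product of instances of~\eqref{gam}, and monotone convergence extends it to $f\ge0$. Applying it to $\varepsilon|f|$ and letting $\varepsilon\downarrow0$ shows that under~\eqref{log} the variable $\mu(|f|)$, and hence $P(|f|)$, is almost surely finite. For general admissible $f$, choose $c\in[0,1)$ with $\re f\ge-c$. Rounding real and imaginary parts toward zero gives simple functions $f_m\to f$ with $|f_m|\le|f|$ and $\re f_m\ge-c$. Then~\eqref{laplace} follows by dominated convergence, since
\[
|e^{-\mu(f_m)}|\le e^{cT},\qquad
|\log(1+f_m)|\le\log(1+|f|)-\log(1-c)+\pi/2 .
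\]

Similarly $|e^{-T_aP(f)}|\le e^{cT_a}$, which is integrable. We may therefore integrate out $T_a$ by~\eqref{gam} to get
\begin{equation}\label{order}
E\big[e^{-T_aP(f)}\big]=E\big[(1+P(f))^{-a}\big],\qquad a>0,\ f\text{ admissible}.
\end{equation}
The case $a=\theta$, together with~\eqref{algebra} and~\eqref{laplace}, proves~\eqref{MK}.

\subsection{The transform of order $\theta+n$}

Let $\p$ range over the partitions of $\{1,\ldots,n\}$. Write $n(\p)$ for the number of cells of $\p$ and $e_1,\ldots,e_{n(\p)}$ for their sizes. With $(\theta)_n=\Gamma(\theta+n)/\Gamma(\theta)$, set
\[
\pi(\p|\theta)=\frac1{(\theta)_n}\prod_{j=1}^{n(\p)}\big[\theta\,(e_j-1)!\big].
\]
These are the Ewens weights, but only their definition will be used. For $n=0$ there is one partition, with no cells and weight $1$.

Recall the exponential formula, valid when the series in the exponent converges absolutely:
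\begin{equation}\label{expo}
\exp\Big(\sum_{k\ge1}b_k\frac{t^k}{k!}\Big)
=\sum_{n\ge0}\frac{t^n}{n!}\sum_{\p}\prod_{j=1}^{n(\p)}b_{e_j}.
\end{equation}
Indeed, the coefficient of $t^n/n!$ in the $m$th power of the exponent is $\sum\binom{n}{k_1,\ldots,k_m}b_{k_1}\cdots b_{k_m}$. This is a sum over ordered partitions into $m$ nonempty cells, and division by $m!$ removes the ordering.

\begin{prop}\label{raise}
For admissible $f$ and every integer $n\ge0$,
\[
E\big[(1+P(f))^{-(\theta+n)}\big]
=e^{-\psi(f)}\sum_{\p}\pi(\p|\theta)\prod_{j=1}^{n(\p)}H\big((1+f)^{-e_j}\big).
\]
\end{prop}

\begin{proof}
Let $\delta=\inf\re(1+f)>0$. For $-\delta<t<\delta$ the function $f-t$ is admissible, so~\eqref{MK} gives
\[
E\big[(1+P(f)-t)^{-\theta}\big]=e^{-\psi(f-t)} .
\]
Now expand both sides, using
\[
(w-t)^{-\theta}=\sum_{n\ge0}(\theta)_n\,w^{-(\theta+n)}\frac{t^n}{n!},\qquad
\log(w-t)=\log w-\sum_{k\ge1}(k-1)!\,w^{-k}\frac{t^k}{k!}.
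\]
For fixed $t$ these series converge absolutely and uniformly on $\re w\ge\delta$, a half-plane which contains the values of $1+P(f)$ and of $1+f$. Termwise integration yields
\begin{equation}\label{key}
\sum_{n\ge0}(\theta)_n\,E\big[(1+P(f))^{-(\theta+n)}\big]\frac{t^n}{n!}
=e^{-\psi(f)}\exp\Big(\sum_{k\ge1}\theta\,(k-1)!\,H\big((1+f)^{-k}\big)\frac{t^k}{k!}\Big).
\end{equation}
Apply~\eqref{expo} and compare coefficients.
\end{proof}

\section{Beta-gamma processes and the identity of arbitrary order}

With $f=zg$, the following is Theorem 4.1 of James (2003). There $H$ is non-atomic, and the factor $z$ is missing from the explicit formulae; it is restored in James (2005).

\begin{thm}\label{main}
Let $\theta,q>0$, let $H$ be any probability measure on $\yy$, and let $f$ be admissible.
\begin{enumerate}
\item[(i)] The transform of order $q$ is a beta-gamma Laplace functional:
\begin{equation}\label{one}
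E\big[(1+P(f))^{-q}\big]=\int_\mm e^{-\mu(f)}\,\BG(d\mu|\theta H,\theta-q).
\end{equation}
\item[(ii)] For every integer $n\ge0$ with $\theta+n>q$, both sides of~\eqref{one} equal
\begin{equation}\label{two}
\sum_{\p}\pi(\p|\theta)\int_0^1e^{-\psi(uf)}
\Big[\prod_{j=1}^{n(\p)}\int_\yy(1+uf(y))^{-e_j}H(dy)\Big]\B(du|q,\theta+n-q).
\end{equation}
In particular, for $q=\theta$ and every $n\ge1$, this is the Laplace functional of the gamma process.
\item[(iii)] If $q<\theta$, both sides of~\eqref{one} equal $\int_0^1e^{-\psi(uf)}\,\B(du|q,\theta-q)$.
\end{enumerate}
\end{thm}

\begin{proof}
Realize the gamma process as $T_\theta P$. The density in~\eqref{BG} is then a function of $T_\theta$ alone, and
\[
\frac{\Gamma(\theta)}{\Gamma(q)}t^{q-\theta}\cdot\frac{t^{\theta-1}e^{-t}}{\Gamma(\theta)}
=\frac{t^{q-1}e^{-t}}{\Gamma(q)} .
\]
So the reweighting turns $T_\theta$ into $T_q$ and leaves the independent factor $P$ unchanged:
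\begin{equation}\label{TP}
\BG(\cdot|\theta H,\theta-q)=\law(T_qP).
\end{equation}
Statement (i) is now~\eqref{order} with $a=q$.

By~\eqref{algebra} we may replace $T_q$ by $U_{q,\theta+n-q}T_{\theta+n}$. Conditioning on the beta variable and using~\eqref{order} with $a=\theta+n$ gives
\begin{equation}\label{lower}
E\big[e^{-T_qP(f)}\big]=\int_0^1E\big[(1+P(uf))^{-(\theta+n)}\big]\,\B(du|q,\theta+n-q).
\end{equation}
Proposition~\ref{raise}, applied to the admissible function $uf$, turns this into~\eqref{two}. Statement (iii) is the case $n=0$.
\end{proof}

\begin{remark}
For $H$ with atoms, James (2005) states (ii) as an average over the urn law
\[
\mathbb P(d\mathbf Y|\theta H)=\frac1{(\theta)_n}\prod_{i=1}^n\Big(\theta H+\sum_{l<i}\delta_{Y_l}\Big)(dY_i).
\]
That form agrees with~\eqref{two}. When the product is multiplied out, each index either takes a fresh draw from $H$, with weight $\theta$, or copies an earlier index. Group the indices which descend from the same draw. A partition $\p$ arises in $\prod_j(e_j-1)!$ ways, because for $r\ge2$ the $r$th smallest member of a cell has $r-1$ indices to copy. Hence~\eqref{two} is the average under $\mathbb P(d\mathbf Y|\theta H)$ of
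\[
\int_0^1e^{-\psi(uf)}\prod_{i=1}^n(1+uf(Y_i))^{-1}\,\B(du|q,\theta+n-q).
\]
By (iii), this integral is the Laplace functional of $\BG(\cdot|\theta H+\sum_i\delta_{Y_i},\theta+n-q)$.
\end{remark}

\subsection{Other values of the argument}

James does not specify a range for $z$. The next result covers every case in which the Laplace functional converges absolutely, and gives the explicit formula for the transform at all non-real $z$.

\begin{prop}\label{range}
Let $q>0$, and let $n\ge0$ be an integer with $\theta+n>q$.
\begin{enumerate}
\item[(i)] If $f$ satisfies~\eqref{log} and the right side of~\eqref{one} converges absolutely, then~\eqref{one} holds and both sides equal~\eqref{two}.
\item[(ii)] If $g$ is real and satisfies~\eqref{log}, and $z\notin\mathbb R$, then $E[(1+zP(g))^{-q}]$ equals~\eqref{two} with $f=zg$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Put $r=\re f$. By~\eqref{TP} the hypothesis says that $E[e^{-T_qP(r)}]<\infty$. This forces $P(1+r)>0$ almost surely, so~\eqref{one} follows from~\eqref{gam} and Fubini's theorem.

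It also gives $\mu(1+r)>0$ almost surely for the gamma process $\mu$. For $\varepsilon>0$ and $A=\{1+r\le-\varepsilon\}$ we have
\[
\mu(1+r)\le-\varepsilon\mu(A)+\mu\big((1+r)1_{A^c}\big).
\]
The terms on the right are finite and independent, and the first is unbounded below if $H(A)>0$. Hence $H(A)=0$, and after a change on an $H$-null set we may assume $r\ge-1$.

Now $uf$ is admissible for $0<u<1$, so~\eqref{lower} and Proposition~\ref{raise} apply as before, both to $f$ and to $r$. Each integrand in~\eqref{two} is bounded in modulus by the corresponding positive integrand for $r$. The weighted sum of the latter has integral $E[e^{-T_qP(r)}]<\infty$, so the sum may be taken outside the integral.

(ii) For real $x$ the number $1+zx$ avoids $(-\infty,0]$, and
\[
|\im z|/|z|\le|1+zx|\le(1+|z|)(1+|x|).
\]
These bounds and~\eqref{log} dominate all the integrands, locally uniformly in $z$ and uniformly in $u$. Both expressions are therefore analytic in the upper and lower half-planes. They agree on the imaginary axis by Theorem~\ref{main}, and hence throughout.
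\end{proof}

\section{Representations of the beta-gamma process}

The distributional identities of James (2003, Theorem 5.1) now follow quickly. Let $\mu_{\theta,\theta-q}$ have law~\eqref{BG}, and let $\mu_\theta$ be a gamma process with shape $\theta H$. Taking $f=0$ in Proposition~\ref{raise} shows that $\pi(\cdot|\theta)$ is a probability distribution.

\begin{thm}\label{rep}
Let $\theta,q>0$, and let $n\ge0$ be an integer with $\theta+n>q$.
\begin{enumerate}
\item[(i)] Draw $\p$ from $\pi(\cdot|\theta)$. Given $\p$, let $U_{q,\theta+n-q}$, $\mu_\theta$, the $G_j$ and the $Y_j^*$ be independent, where $G_j$ is gamma with shape $e_j$ and unit scale, and $Y_j^*$ has law $H$. Then
\[
\law(\mu_{\theta,\theta-q})
=\law\Big(U_{q,\theta+n-q}\Big[\mu_\theta+\sum_{j=1}^{n(\p)}G_j\delta_{Y_j^*}\Big]\Big).
\]
In particular, $\law(\mu_{\theta,\theta-q})=\law(U_{q,\theta-q}\,\mu_\theta)$ when $q<\theta$.
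\item[(ii)] With independent factors in each product,
\[
\law(\mu_{\theta,\theta-q})=\law(T_qP),\qquad
\law(T_\theta\,\mu_{\theta,\theta-q})=\law(T_q\,\mu_\theta).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $f\ge0$ bounded, and condition on $\p$ and the beta variable. By~\eqref{gam} and~\eqref{laplace}, the random measure on the right in (i) has Laplace functional~\eqref{two}. Laplace functionals determine laws, so (i) follows from Theorem~\ref{main}. The first identity in (ii) is~\eqref{TP}. In the second, each side is the law of $P$ multiplied by independent gamma variables with shapes $\theta$ and $q$.
\end{proof}

\section*{Closing Remarks}

Dividing the measures in Theorem~\ref{rep}(i) by their total masses shows that the normalization of $\mu_\theta+\sum_jG_j\delta_{Y_j^*}$ is a Dirichlet process with shape $\theta H$. This is the mixture representation usually obtained by averaging Ferguson's posterior over the sample. It is an input to the argument of James (2005), and here it is a consequence of the expansion~\eqref{key}.

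The posterior calculus does give more than the theorems proved here. It yields the conditional law of a beta-gamma process given data, and it was designed to extend to other normalized random measures. Our argument relies, through~\eqref{algebra}, on the independence of the total mass and the normalized measure, and we make no claim about processes which lack that property.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}\textsc{Antoniak, C. E.} (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} \textbf{2} 1152--1174.

\textsc{Blackwell, D. and MacQueen, J. B.} (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} \textbf{1} 353--355.

\textsc{Carlson, B. C.} (1977). \emph{Special Functions of Applied Mathematics}. Academic Press, New York.

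\textsc{Cifarelli, D. M. and Regazzini, E.} (1990). Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} \textbf{18} 429--442.

\textsc{Diaconis, P. and Kemperman, J.} (1996). Some new tools for Dirichlet priors. In \emph{Bayesian Statistics 5} 97--106. Oxford University Press.

\textsc{Feigin, P. D. and Tweedie, R. L.} (1989). Linear functionals and Markov chains associated with Dirichlet processes. \emph{Math. Proc. Cambridge Philos. Soc.} \textbf{105} 579--585.

\textsc{Ferguson, T. S.} (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} \textbf{1} 209--230.

\textsc{James, L. F.} (2003). Functionals of Dirichlet processes, the Markov Krein identity and beta-gamma processes. arXiv:math/0310012.

\textsc{James, L. F.} (2005). Functionals of Dirichlet processes, the Cifarelli--Regazzini identity and beta-gamma processes. \emph{Ann. Statist.} \textbf{33} 647--660.

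\textsc{James, L. F., Lijoi, A. and Pr\"unster, I.} (2008). Distributions of linear functionals of two parameter Poisson--Dirichlet random measures. \emph{Ann. Appl. Probab.} \textbf{18} 521--551.

\textsc{Kerov, S.} (1998). Interlacing measures. \emph{Amer. Math. Soc. Transl. Ser. 2} \textbf{181} 35--83.

\textsc{Koornwinder, T. H.} (2015). Fractional integral and generalized Stieltjes transforms for hypergeometric functions as transmutation operators. arXiv:1504.08144.

\textsc{Lijoi, A. and Regazzini, E.} (2004). Means of a Dirichlet process and multiple hypergeometric functions. \emph{Ann. Probab.} \textbf{32} 1469--1495.

\textsc{Lo, A. Y. and Weng, C. S.} (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. \emph{Ann. Inst. Statist. Math.} \textbf{41} 227--245.

\textsc{Pitman, J.} (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

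\textsc{Vershik, A. M., Yor, M. and Tsilevich, N. V.} (2001). Remarks on the Markov--Krein identity and quasi-invariance of the gamma process. \emph{Zap. Nauchn. Sem. POMI} \textbf{283} 21--36. English translation in \emph{J. Math. Sci.} \textbf{121} (2004) 2303--2310.

\endgroup

\end{document}
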